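# A Statewise Proof of Linear Convergence for Block Policy Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the linear convergence theorem of Lan, Li and Zhao for block policy mirror descent (BPMD), a method that updates the policy at one sampled state per iteration. The proof fixes a state and asks only whether that state is sampled. This gives a drift inequality at each state, and the theorem follows by averaging. The performance difference lemma, discounted visitation measures, and the argument that decouples the new policy from the sampled state are not needed. One proof covers convex and strongly convex regularizers with static, time-dependent or on-policy sampling. We also correct an off-by-one exponent in the original statement, and show by example that the correction is necessary.

## 1 Introduction

Let $(\mathcal S,\mathcal A,\mathcal P,c,\gamma)$ be a Markov decision process with finite state and action sets, transition probabilities $\mathcal P(s'|s,a)$, costs $c(s,a)$ and discount factor $\gamma\in(0,1)$. A policy $\pi$ assigns to each state a point $\pi(\cdot|s)$ of the simplex $\Delta_{\mathcal A}$. At state $s$ it pays an additional cost $h_s(\pi(\cdot|s))$, where $h_s:\Delta_{\mathcal A}\to\mathbb R$ is closed and convex.

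Let $w(p)=\sum_a p(a)\log p(a)$, and let $\mu\ge0$ be such that every $h_s-\mu w$ is convex. The subgradient inequality assumed in [8] implies this. Indeed, it gives $h_s-\mu w$ a supporting affine function at each relative interior point of the simplex, and convexity extends to the boundary by continuity.

The one-step cost, transition matrix and value function of $\pi$ are
$$
C^\pi(s)=\sum_a\pi(a|s)c(s,a)+h_s(\pi(\cdot|s)),\qquad
P^\pi(s,s')=\sum_a\pi(a|s)\mathcal P(s'|s,a),\qquad
V^\pi=\sum_{n\ge0}(\gamma P^\pi)^nC^\pi .
$$
Fix an optimal policy $\pi^*$, so that $V^*:=V^{\pi^*}\le V^\pi$ for every $\pi$ [11]. Put $P^*=P^{\pi^*}$, and let $\nu^*$ be a stationary distribution of $P^*$, with support $\mathcal S^*$. As in [8], the objective is
$$
f(\pi)=\sum_s\nu^*(s)V^\pi(s).
$$

**Related Literature.** Linear convergence of policy mirror descent with all states updated at once was proved by Lan [7] and Xiao [13], using the performance difference lemma of Kakade and Langford [6]. Lan, Li and Zhao [8] introduced BPMD and proved that it converges linearly for suitable stepsizes when the sampling distributions cover $\mathcal S^*$. Their proof uses four lemmas, the first imported from [7]. The last and longest handles the dependence between the sampled state and the updated policy. We know of no other proof of their theorem. Our references to its statements follow the arXiv version.

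For methods that update every state, arguments based on Bellman equations are known. Johnson, Pike-Burke and Rebeschini [5] avoid the performance difference lemma for adaptive stepsizes. Liu, Li and Wei [9] and Jia and Lan [4] combine the three-point inequality with monotonicity of Bellman operators. The closest precursor of our Lemma 2.2 is the deterministic inequality (3.7) of [4]. Chen, Li, Sun and Wei [3] use inverse coordinate weights to treat nonuniform updates of a critic, while still updating the policy at every state. These results do not cover random partial policy updates.

**Main Contributions.** First, we prove the linear convergence theorems of [8] (Theorems 2.1, 2.3 and 2.4 there) together, starting from the definitions. The potential function is the one in their statement, and the use of Bellman operators comes from the works above. Our contribution is the statewise drift inequality of Lemma 2.2. It takes the expectation at a fixed state, before any weighting or summation, so there is no dependence to decouple.

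Second, we correct the statement. In [8] the initial divergence term is multiplied by $k$ contraction factors. The recursion proved there gives only $k-1$, and Proposition 2.1 shows that the bound with $k$ is false. We obtain exactly that recursion, and the theorem with this one correction.

Third, the same drift inequality gives the sublinear and adaptive bounds of [8], and it remains valid without exact policy evaluation. We do not treat the hybrid sampling scheme or the stochastic method of [8].

Section 2 contains the complete proof of the main theorem. Section 3 gives the further consequences.

**Notation and Terminology.** Inequalities, products and quotients of vectors are taken entrywise. We write
$$
\langle\nu^*,u\rangle=\sum_{s\in\mathcal S^*}\nu^*(s)u(s),\qquad
D^\pi_{\pi'}(s)=\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi'(\cdot|s)\big).
$$
The Bellman operator of $\pi$ is $T^\pi V=C^\pi+\gamma P^\pi V$. Its entry at $s$ depends on $\pi$ only through $\pi(\cdot|s)$. By the definitions, $T^\pi$ preserves order, $T^\pi V^\pi=V^\pi$, and $(T^\pi)^nV\to V^\pi$ for every $V$.

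## 2 Linear Convergence of Block Policy Mirror Descent

This section recalls the method, bounds the effect of one iteration on one state, and then averages over states.

### 2.1 BPMD and its Statewise Convergence Properties

> **Algorithm 1** (BPMD [8]). Let $\pi_0$ be the uniform policy. For $k=0,1,\dots$, put $V_k=V^{\pi_k}$, draw $s_k\sim\rho_k$, and set
> $$
> \pi_{k+1}(\cdot|s_k)=\operatorname*{argmin}_{\pi(\cdot|s_k)\in\Delta_{\mathcal A}}\Big\{(T^\pi V_k)(s_k)+\tfrac1{\eta_k}D^\pi_{\pi_k}(s_k)\Big\}. \tag{2.1}
> $$
> At every other state set $\pi_{k+1}(\cdot|s)=\pi_k(\cdot|s)$.

In [8] the update is written with $\langle Q^{\pi_k}(s,\cdot),\pi(\cdot|s)\rangle+h_s(\pi(\cdot|s))$ in place of $(T^\pi V_k)(s)$. The two differ by the constant $h_s(\pi_k(\cdot|s))$, so the method is the same.

The stepsize $\eta_k>0$ and the distribution $\rho_k$ may depend on $s_0,\dots,s_{k-1}$. We write $\mathbb E_k$ for expectation given these samples, and set
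$$
e_k=V_k-V^*\ge0,\qquad g_k=\langle\nu^*,e_k\rangle=f(\pi_k)-f(\pi^*),\qquad D_k=D^{\pi^*}_{\pi_k},\qquad\lambda_k=\tfrac1{\eta_k}+\mu .
$$

The first lemma is the standard three-point inequality (cf. [2]). We include a proof for completeness.

**Lemma 2.1.** *Let $\lambda>0$, and let $F:\Delta_{\mathcal A}\to\mathbb R$ be such that $F-\lambda w$ is convex. If $\bar p$ minimizes $F$, then $F(\bar p)+\lambda\,\mathrm{KL}(p\|\bar p)\le F(p)$ for all $p\in\Delta_{\mathcal A}$.*

*Proof.* For $0<\tau<1$ put $p_\tau=(1-\tau)\bar p+\tau p$. By the definition of $w$,
$$
(1-\tau)w(\bar p)+\tau w(p)-w(p_\tau)=(1-\tau)\mathrm{KL}(\bar p\|p_\tau)+\tau\,\mathrm{KL}(p\|p_\tau).
$$
Hence $F(\bar p)\le F(p_\tau)\le(1-\tau)F(\bar p)+\tau F(p)-\lambda\tau\,\mathrm{KL}(p\|p_\tau)$. Subtract $F(\bar p)$, divide by $\tau$, and let $\tau\downarrow0$. ∎

Taking $p$ uniform shows that $\bar p$ has full support. The objective in (2.1) is a convex function plus $\lambda_kw$. By induction, every iterate therefore has full support, and all divergences below are finite.

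The next lemma is the main step.

**Lemma 2.2 (statewise drift).** *Let $r_k=e_k-\gamma P^*e_k+\mu D_k$. At every state,*
$$
e_{k+1}\le e_k\qquad\text{and}\qquad
\mathbb E_k\big[(e_{k+1}-e_k)+\lambda_k(D_{k+1}-D_k)\big]\le-\rho_k\,r_k. \tag{2.2}
$$

*Proof.* Lemma 2.1 applied to (2.1) gives, for every policy $\pi$,
$$
T^{\pi_{k+1}}V_k+\lambda_kD^\pi_{\pi_{k+1}}\le T^\pi V_k+(\lambda_k-\mu)D^\pi_{\pi_k}\qquad\text{at }s_k. \tag{2.3}
$$
The choice $\pi=\pi_k$ shows that $T^{\pi_{k+1}}V_k\le V_k$ at $s_k$, and equality holds at all other states. The sequence $(T^{\pi_{k+1}})^nV_k$ therefore decreases to its limit $V_{k+1}$, so
$$
V_{k+1}\le T^{\pi_{k+1}}V_k\le V_k. \tag{2.4}
$$

Now fix a state $s$. With probability $\rho_k(s)$ it is sampled. In that case take $\pi=\pi^*$ in (2.3), and use (2.4) and $T^{\pi^*}V_k=V^*+\gamma P^*e_k$. This gives
$$
e_{k+1}+\lambda_kD_{k+1}\le\gamma P^*e_k+(\lambda_k-\mu)D_k=e_k+\lambda_kD_k-r_k\qquad\text{at }s.
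$$
Otherwise $D_{k+1}(s)=D_k(s)$ and $e_{k+1}(s)\le e_k(s)$. Thus the bracket in (2.2) is at most $-r_k(s)$ in the first case and at most $0$ in the second. ∎

### 2.2 Convergence with Convex and Strongly Convex Regularizers

Following [8], call $\rho$ *exploratory* if $\rho^\dagger:=\min_{s\in\mathcal S^*}\rho(s)>0$.

**Theorem 2.1 ($\mu\ge0$, linear convergence).** *Suppose that every $\rho_t$ is exploratory and that, for $t\ge1$,*
$$
\frac1{\eta_{t-1}}+\mu\ \ge\ \Big(\frac1{\eta_t}+\mu(1-\rho_t^\dagger)\Big)\,\frac{\rho_t^\dagger}{\rho_{t-1}^\dagger}\,\Big(\max_{s\in\mathcal S^*}\frac{\rho_{t-1}(s)}{\rho_t(s)}\Big)\big[1-(1-\gamma)\rho_t^\dagger\big]^{-1}. \tag{2.5}
$$
*Let $k\ge1$, let $\vartheta>0$ be a constant with $\rho_t^\dagger\ge\vartheta$ almost surely for all $t<k$, and put $q=1-(1-\gamma)\vartheta$. Then*
$$
\begin{aligned}
&\mathbb E\Big[f(\pi_k)-f(\pi^*)+\rho_{k-1}^\dagger\Big(\frac1{\eta_{k-1}}+\mu\Big)\sum_{s\in\mathcal S^*}\frac{\nu^*(s)}{\rho_{k-1}(s)}D^{\pi^*}_{\pi_k}(s)\Big]\\
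&\qquad\le q^k\big[f(\pi_0)-f(\pi^*)\big]+q^{k-1}\Big(\frac1{\eta_0}+\mu(1-\rho_0^\dagger)\Big)\log|\mathcal A| .
\end{aligned}\tag{2.6}
$$

*Proof.* On $\mathcal S^*$ let $\theta_t=\rho_t^\dagger/\rho_t\in(0,1]$. The quantity inside the expectation in (2.6) is
$$
\Phi_k=g_k+\lambda_{k-1}\langle\nu^*,\theta_{k-1}D_k\rangle\ge0 .
$$
Multiply (2.2) at iteration $t$ by $\theta_t$. Since $e_{t+1}-e_t\le0$, we have $e_{t+1}-e_t\le\theta_t(e_{t+1}-e_t)$, and so
$$
\mathbb E_t\big[e_{t+1}+\lambda_t\theta_tD_{t+1}\big]\le e_t+\lambda_t\theta_tD_t-\rho_t^\dagger r_t\qquad\text{on }\mathcal S^*. \tag{2.7}
$$
Stationarity of $\nu^*$ and $\theta_t\le1$ give $\langle\nu^*,r_t\rangle\ge(1-\gamma)g_t+\mu\langle\nu^*,\theta_tD_t\rangle$. Averaging (2.7) against $\nu^*$ therefore yields, with $q_t=1-(1-\gamma)\rho_t^\dagger$,
$$
\mathbb E_t\Phi_{t+1}\le q_tg_t+(\lambda_t-\mu\rho_t^\dagger)\langle\nu^*,\theta_tD_t\rangle. \tag{2.8}
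$$

For $1\le t<k$, condition (2.5) says that $(\lambda_t-\mu\rho_t^\dagger)\theta_t\le q_t\lambda_{t-1}\theta_{t-1}$ on $\mathcal S^*$. The right side of (2.8) is then at most $q_t\Phi_t\le q\Phi_t$.

For $t=0$ it is at most $qg_0+(\lambda_0-\mu\rho_0^\dagger)\log|\mathcal A|$, because $D_0\le\log|\mathcal A|$ for the uniform policy. Taking expectations and chaining these bounds gives (2.6). ∎

For prescribed distributions take $\vartheta=\min_{t<k}\rho_t^\dagger$. With the exponent corrected as explained below, the cases $\mu>0$ and $\mu=0$ give Theorems 2.1 and 2.3 of [8]. History-dependent distributions give the on-policy result, Theorem 2.4 there. The left sides of the last two results are at most that of (2.6), because $\rho_{k-1}(s)\le1$. The assumption in [8] that all $\rho_t$ have the same support is not needed.

For a fixed sampling distribution, the stepsize condition becomes explicit.

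**Corollary 2.1 (static sampling).** *Let $\rho_t=\rho$ be exploratory, and put $q=1-(1-\gamma)\rho^\dagger$. The following hold for all $k\ge1$.*

*I. If $\mu>0$ and $\eta_t=\eta$ with $1+\eta\mu\ge1/\gamma$, then*
$$
\mathbb E\big[g_k+\rho^\dagger(\tfrac1\eta+\mu)\langle\nu^*,D_k\rangle\big]\le q^k\big[g_0+(\tfrac1\eta+\mu)\log|\mathcal A|\big].
$$

*II. If $\mu=0$ and $\eta_t\ge\eta_{t-1}/q$ for $t\ge1$, then $\mathbb Eg_k\le q^kg_0+q^{k-1}\eta_0^{-1}\log|\mathcal A|$.*

*Proof.* Condition (2.5) now reads $\lambda_t-\mu\rho^\dagger\le q\lambda_{t-1}$. In each case this is equivalent to the stated stepsize rule. In case I the same inequality bounds the last term of (2.6) by $q^k\lambda_0\log|\mathcal A|$. ∎

In particular, uniform sampling gives the rate $q=1-(1-\gamma)/|\mathcal S|$.

### 2.3 Comparison with the Original Statement and Proof

Inequality (2.8) is exactly the recursion of [8, Lemma 2.4]. The theorems in [8] are printed with $q^k$ in both terms on the right of (2.6). However, the step $t=0$ of the recursion does not contract the divergence term. The difference costs one iteration, and it cannot be removed.

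**Proposition 2.1.** *For every $\mu\ge0$, inequality (2.6) becomes false if $q^{k-1}$ is replaced by $q^k$, even if the divergence term on the left is dropped.*

*Proof.* Take one state, two actions with costs $0$ and $1$, the regularizer $\mu w$, and $\eta_t=\gamma^{-t}$. Then $\rho_t^\dagger=1$, condition (2.5) holds, and we may take $q=\gamma$.

Here $f=\ell/(1-\gamma)$, where $\ell(p)=p(2)+\mu w(p)$. The unique minimizer of $\ell$ is $\pi^*\propto(1,e^{-1/\mu})$, read as $(1,0)$ when $\mu=0$. The first iterate is $\pi_1\propto(1,e^{-1/(1+\mu)})$, which differs from $\pi^*$. At $k=1$ the altered bound would give
$$
0<\ell(\pi_1)-\ell(\pi^*)\le\gamma\big[\ell(\pi_0)-\ell(\pi^*)+(1-\gamma)\log2\big].
$$
None of $\ell,\pi_0,\pi_1,\pi^*$ depends on $\gamma$, so this fails for small $\gamma$. ∎

Both proofs use the three-point inequality, stationarity of $\nu^*$, and the weights that appear in the statement. The table shows how the remaining steps compare.

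| Step | Proof in [8] | Proof above |
|---|---|---|
| Values do not increase | Performance difference lemma with the visitation measure of $\pi_{k+1}$ | Line (2.4) |
| Progress at the sampled state | The same lemma and a lower bound on that measure | The same line |
| Comparison with $\pi^*$ | The lemma again, now with the visitation measure of $\pi^*$ | $T^{\pi^*}V_k=V^*+\gamma P^*e_k$ |
| Expectation over the sample | Two added sums over the random set of unsampled states, then an exchange of summation | A fixed state is sampled with probability $\rho_k(s)$ |

## 3 Further Consequences of the Statewise Drift

The results of this section are not needed for Theorem 2.1. They show that Lemma 2.2 also replaces the other deterministic recursion of [8], namely Lemma 3.1 there, and that it applies beyond Algorithm 1.

### 3.1 Sublinear and Adaptive Convergence

In this subsection the stepsizes and sampling distributions are deterministic. The first result contains [8, Theorem 2.2].

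**Proposition 3.1 ($\mu=0$, sublinear convergence).** *Suppose that $\mu=0$, that every $\rho_t$ is exploratory, and that (2.5) holds with its last factor omitted. Then*
$$
\mathbb Eg_k\le\frac{g_0+\eta_0^{-1}\log|\mathcal A|}{(1-\gamma)\sum_{t=0}^k\rho_t^\dagger}.
$$

*Proof.* The hypothesis says that $\lambda_t\theta_t\le\lambda_{t-1}\theta_{t-1}$. Put $\Phi_0=g_0+\eta_0^{-1}\log|\mathcal A|$. Then (2.8) gives $\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-(1-\gamma)\rho_t^\dagger\,\mathbb Eg_t$ for all $t\ge0$. Sum over $t\le k$, and use $g_t\ge g_k$ and $\Phi_{k+1}\ge0$. ∎

Next let $\rho_t=\rho$ be static but not necessarily exploratory. For a nonempty set $\mathcal H\subseteq\mathcal S^*\cap\operatorname{supp}\rho$, put
$$
\alpha=\min_{s\in\mathcal H}\rho(s),\qquad q=1-(1-\gamma)\alpha,\qquad
\psi_k=\sum_{s\in\mathcal H}\frac{\alpha\,\nu^*(s)}{\rho(s)}D_k(s),\qquad
\delta=\sum_{s\notin\mathcal H}\nu^*(s)e_0(s).
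$$

**Proposition 3.2 (adaptive convergence).** *The following hold for all $k\ge1$.*

*I. If $\lambda_t-\mu\alpha\le q\lambda_{t-1}$ for $t\ge1$, then*
$$
\mathbb E[g_k+\lambda_{k-1}\psi_k]\le q^kg_0+q^{k-1}(\lambda_0-\mu\alpha)\log|\mathcal A|+\frac\delta{1-\gamma}.
$$

*II. If $\mu=0$ and $\eta_t=\eta$, then*
$$
\mathbb Eg_k\le\frac{g_0+\eta^{-1}\log|\mathcal A|}{k(1-\gamma)\alpha}+\frac\delta{1-\gamma}.
$$

*Proof.* On $\mathcal H$, the derivation of (2.7) applies with $\alpha$ in place of $\rho_t^\dagger$ and $\theta_t=\alpha/\rho$. Off $\mathcal H$, the bounds $e_t-\gamma P^*e_t\le e_t\le e_0$ give
$$
e_{t+1}\le e_t\le e_t-\alpha(e_t-\gamma P^*e_t)+\alpha e_0 .
$$
Averaging against $\nu^*$ as before yields
$$
\mathbb E_t[g_{t+1}+\lambda_t\psi_{t+1}]\le qg_t+(\lambda_t-\mu\alpha)\psi_t+\alpha\delta .
$$
For I, iterate this inequality, using $\psi_0\le\log|\mathcal A|$ and $\alpha\sum_{j\ge0}q^j=1/(1-\gamma)$. For II, sum it over $t<k$ and use $g_t\ge g_k$. ∎

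If $0\le c\le\bar c$ and $0\le h_s\le\bar h$, then
$$
\frac{\delta}{1-\gamma}\le\frac{\bar c+\bar h}{(1-\gamma)^2}\sum_{s\notin\mathcal H}\nu^*(s).
$$
This recovers [8, Theorem 3.1], with the same correction of the exponent and with half the residual term.

### 3.2 Convergence without Exact Policy Evaluation

The proof of Lemma 2.2 needs little from the vectors $V_k$, and one Bellman update at the sampled state can replace policy evaluation. The monotone initialization used below is classical in asynchronous policy iteration [1, 12]. It appears with full mirror descent updates in [4, 9].

**Proposition 3.3.** *Choose any $V_0$ with $T^{\pi_0}V_0\le V_0$. In Algorithm 1, replace the rule $V_k=V^{\pi_k}$ by*
$$
V_{k+1}(s_k)=(T^{\pi_{k+1}}V_k)(s_k),\qquad V_{k+1}(s)=V_k(s)\quad(s\ne s_k).
$$
*Then Theorem 2.1 holds with $f(\pi_0)$ replaced by $\langle\nu^*,V_0\rangle$.*

*Proof.* Suppose that $T^{\pi_k}V_k\le V_k$. Inequality (2.3) with $\pi=\pi_k$ gives $T^{\pi_{k+1}}V_k\le T^{\pi_k}V_k\le V_k$. Hence $T^{\pi_{k+1}}V_k\le V_{k+1}\le V_k$, and monotonicity gives $T^{\pi_{k+1}}V_{k+1}\le V_{k+1}$. By induction these inequalities hold for all $k$. Iterating $T^{\pi_k}$ then shows that $V_k\ge V^{\pi_k}\ge V^*$.

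The proof of (2.2) uses (2.4) only through $V_{k+1}\le V_k$ and $V_{k+1}(s_k)\le(T^{\pi_{k+1}}V_k)(s_k)$, and both hold here. The proof of Theorem 2.1 therefore applies with $e_k=V_k-V^*$ and $g_k=\langle\nu^*,e_k\rangle\ge f(\pi_k)-f(\pi^*)$. ∎

**Remark 3.1 (several states per iteration).** Suppose that (2.1) is applied at every state of a random set, and let $\rho_k(s)$ be the conditional probability that this set contains $s$. Then (2.3) holds at each state of the set, and the proofs of Lemma 2.2 and Theorem 2.1 are unchanged. Uniform blocks of size $b$ give $q=1-(1-\gamma)b/|\mathcal S|$, the rate stated in a remark of [8]. Updating all states gives the rate $\gamma$ of [7].
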